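# Incentives That Forget: Optimal Retention in Federated Unlearning When Departures Are Final

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated unlearning removes a leaving user's data from a trained model. However, the incentive mechanism may already have used that user to decide who else stays and what they are paid, and retraining does not undo those decisions. This paper studies mechanisms whose outcome must be the one that would have occurred had the leaving users never joined. We assume independent private costs, all-or-nothing retention, and no recall of users who have left. For submodular data value, we prove that simultaneous posted prices are optimal among dominant-strategy mechanisms that forget. The same holds for Bayesian mechanisms up to an explicit error term. Forgetting is free for every cost distribution if and only if data value is supermodular. We then determine the worst-case price of forgetting. Normalize the server's cost of retaining nobody to 1, and let $C$ be its optimal cost without forgetting. For submodular value, forgetting can be achieved at cost at most $\sqrt{2C-C^2}$, and the leading constant $\sqrt2$ is best possible as $C\to0$. For coverage value, which includes power-law learning curves, the worst case is exactly $2\sqrt{C/e}$ for $C\le 1/e$.

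## 1 Introduction

### 1.1 Background and Motivations

A federated learning platform that honors deletion requests must pay users to keep their data in the model. Ding, Sun, Wei, and Berry [1] formulated this problem as a game in which users decide whether to revoke their data and the server chooses whom to retain. They asked for the server's optimal mechanism and for the economic effect of allowing unlearning.

In that work, only the training algorithm has to forget. Once the incentive stage has fixed the set of staying users, the model should resemble one retrained on that set. The incentive stage itself may remember. For example, the optimal retention reward in [1, Proposition 3] is an affine function of the leaving users' total squared training loss, so a retained user can recover that total from his payment.

Such dependence also reaches the model. Suppose that two hospitals hold similar scans, and the server retains the cheaper hospital and releases the other. If the cheaper hospital later revokes its data, retraining produces a model with neither hospital's scans. Had it never joined, the model would have contained the other hospital's scans. The resulting gap in the model is evidence of the deleted user, although the unlearning algorithm was perfect.

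This leads to our first question.

**Question 1.** *What is the server's optimal incentive mechanism if the mechanism itself must forget leaving users?*

An unconstrained server saves money by making users compete, and competition lets one user affect another's outcome. A regulator considering the stronger form of forgetting would therefore want to know its price.

**Question 2.** *When is forgetting free, and how much can it cost when it is not?*

### 1.2 Contributions

We study the retention decision after federated learning. Users have fixed datasets and independent private costs that do not depend on who else stays. A user is retained entirely or not at all, and departures are final. Our contributions are as follows.

- *Optimal mechanism under forgetting.* For submodular data value, every dominant-strategy mechanism that forgets can be replaced by random posted prices that leave every user equally well off and the server at least as well off. More generally, any gain over posted prices is bounded by the probabilities that forgetting fails (Theorem 1).

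- *Extension to Bayesian mechanisms.* Posted prices remain optimal, up to an explicit error, if only the set of retained users must forget, in distribution given whether the leaving user had been retained. The error vanishes when the expected population is bounded and each potential user's joining probability tends to zero (Theorem 2).

- *Substitutes and complements.* Forgetting is free for all cost distributions exactly when data value is supermodular. Posted prices are optimal forgetful dominant-strategy mechanisms for all cost distributions exactly when it is submodular (Theorem 3).

- *A sharp square-root law.* For submodular value, forgetting raises the normalized optimal cost from $C$ to at most $\sqrt{2C-C^2}$, which is asymptotically tight as $C\to0$ (Theorem 4). For coverage value and $C\le1/e$, the exact worst case is $2\sqrt{C/e}$ (Theorem 5). Approximate forgetting with fixed parameters does not improve the exponent (Proposition 2).

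### 1.3 Related Work

Work on incentives for unlearning includes retention contracts [1], revocation games [2], and ascending prices for data retention [3]. These models do not require the allocation or the payments to forget.

Garg et al. [4] and Cohen et al. [5] defined deletion for whole systems. Gupta et al. [6] and Chourasia and Shah [7] showed that deletion requests that depend on the model can defeat standard unlearning guarantees. Jayraj et al. [8] observed that exact unlearning must also redo data selection, and studied which excluded records must be stored for a fixed selection rule. We optimize the selection rule itself, with strategic users and without access to excluded data.

The closest result in mechanism design is due to Paes Leme, Schneider, and Zhang [9], who showed that truthful nonbossy single-item auctions are sequential posted prices. Our requirement allows a retained user's report to affect others, but it forbids any user from displacing another. It thus rules out even sequential offers that stop at the first acceptance. The no-displacement condition resembles cross-monotonicity in cost sharing [10].

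The correlation gap [11] shows that independent offers recover a $1-1/e$ fraction of submodular value, a fact used for posted pricing in [12], [13]. That guarantee leaves a constant loss even when the optimal cost is near zero. We instead oversample users in proportion to their selection probabilities, an idea also used in stochastic sparsification [14]. To our knowledge, the resulting sharp bound and its matching construction are new. Our proofs also use Myerson's virtual costs [15], Topkis's lattice argument [16], a variant of Harris's inequality [17], and the one-coordinate-at-a-time comparison of dependent and independent sets [18], [19].

Section 2 gives a preliminary bound on data value, and Section 3 presents the system model. Sections 4 and 5 answer Questions 1 and 2, respectively. Section 6 concludes, and the appendices contain all proofs.

## 2 Characterization of Data Value and Independent Selection

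Before introducing incentives, we bound the value that is lost when each user is selected without reference to the others.

### 2.1 Data Value

Let $\mathcal I=\{1,\dots,I\}$ be the set of potential users. The value of keeping the data of $S\subseteq\mathcal I$ is $v(S)$. Throughout, $v$ is nondecreasing and $v(\emptyset)=0$. Write $\Delta_i(S)=v(S\cup\{i\})-v(S)$.

The function $v$ is *submodular* if $\Delta_i(S)$ is nonincreasing in $S\subseteq\mathcal I\setminus\{i\}$, and *supermodular* if it is nondecreasing. It is a *coverage function* if it is a nonnegative combination of functions $\mathbf 1[S\cap G\ne\emptyset]$ with $G\subseteq\mathcal I$.

Coverage functions are submodular. They include additive functions and the power-law learning curves
$$v(S)=1-\Big(1+\sum_{i\in S}d_i\Big)^{-\alpha},\qquad \alpha>0,$$
where $d_i$ is a data size. Indeed, draw $\Gamma\sim\mathrm{Gamma}(\alpha,1)$ and then put each $i$ in $G$ independently with probability $1-e^{-\Gamma d_i}$. Then $v(S)=\Pr(S\cap G\ne\emptyset)$.

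### 2.2 Value of Independent Selection

**Proposition 1.** *Let $c_1,\dots,c_I$ be independent finite-valued random variables. Let $W\subseteq\mathcal I$ be a random set that may depend on all of them, and let $a_i(c_i)=\Pr(i\in W\mid c_i)$. For $s>0$, let $Y_s$ contain each $i$ with probability $\min\{1,s\,a_i(c_i)\}$, using independent coins. Then*
$$\mathbb E\,v(Y_s)\ge(1-\rho(s))\,\mathbb E\,v(W),\tag{1}$$
*where we may take $\rho(s)=\sqrt{s^2+1}-s$ if $v$ is submodular, and $\rho(s)=1/(es)$ if $v$ is a coverage function.*

The proof of Proposition 1 is given in Appendix A. Increasing $s$ cannot make an unavailable user available. The set $W$ can react to such a shortage and $Y_s$ cannot, which is why the guarantee improves only at rate $1/s$.

## 3 System Model

### 3.1 User Types

User $i$ has type $c_i\in\mathcal C_i\cup\{\infty\}$, where $\mathcal C_i\subset[0,\infty)$ is finite. Type $\infty$ means that he never joins. Otherwise, $c_i$ is his private cost of leaving his data in the system.

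Types are independent with known distributions, and each element of $\mathcal C_i$ has positive probability. Let $q_i=\Pr(c_i<\infty)$ and $N(c)=\{i:c_i<\infty\}$. We write $c^{-k}$ for the profile obtained from $c$ by setting $c_k=\infty$.

### 3.2 Mechanisms and Payoffs

A mechanism maps every reported profile $c$ to a *roster* $W(c)\subseteq N(c)$ of retained users and to rewards $r_i(c)$, with no reward for users who never join. Joiners outside the roster leave and are unlearned. A joiner's payoff is $r_i-c_i\mathbf 1[i\in W]$. The server's cost is
$$1-\mathbb E\,v(W)+\mathbb E\sum_i r_i,\qquad\text{where we assume }\mathbb E\,v(N)\le1.\tag{2}$$

This form covers a nonincreasing accuracy loss $L(S)\ge0$ together with a charge $e_k\ge0$ for unlearning user $k$. For example, $e_k$ may be proportional to his squared training loss, as the number of unlearning rounds is in [1]. Take $v(S)=L(\emptyset)-L(S)+\sum_{k\in S}e_k$, in units where $L(\emptyset)+\sum_kq_ke_k=1$.

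We consider three classes of mechanisms.

- A *Bayesian mechanism* may be randomized. For each joiner and each cost, truthful reporting maximizes the expected payoff and makes it nonnegative. By the revelation principle, this class includes the Bayesian equilibria of multi-stage protocols with voluntary participation.
- A *dominant-strategy mechanism* is deterministic and gives each user a price $p_i(c_{-i})\in\mathbb R$. If $c_i\le p_i(c_{-i})$, he is retained and paid that price. Otherwise he is paid nothing. This is the usual threshold form, with indifferent users staying.
- A *posted-price mechanism* is a dominant-strategy mechanism whose prices are constants.

A lottery over mechanisms in one class costs no less than the best of them. In particular, random prices drawn independently of the types cannot beat the best fixed prices.

### 3.3 Forgetting

Forgetting must hold for two kinds of users. If $k$ is turned down, the outcome must already be the one without him. If $k$ is retained and revokes later, the server must be able to reach the outcome without him. Since departures are final, it can only shrink the roster. We treat later revocation as a right that must be honored, and do not include it in the payoffs.

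**Definition 1 (Exact Forgetting).** *In a deterministic mechanism, user $k$ leaves a* trace *on user $j\ne k$ at profile $c$ if at least one of the following holds:*

- *(T1) $k\notin W(c)$, and $j$'s retention status or reward differs between $c$ and $c^{-k}$;*
- *(T2) $j\in W(c^{-k})\setminus W(c)$.*

*The mechanism* forgets exactly *if there are no traces at any profile.*

The absence of traces is also sufficient for handling any set $D$ of later revocations. Without (T2), users outside $W(c)$ remain outside the roster when $D$ is removed. Without (T1), they can be deleted from the input one at a time. Hence running the mechanism on the reports of $W(c)\setminus D$ gives the outcome in which $D$ never joined. Retraining on the new roster then gives the corresponding model.

For randomized mechanisms we use a weaker requirement that ignores rewards.

**Definition 2 (Forgetting in Distribution).** *A mechanism* forgets in distribution *if the following hold for all $c$ and $k\in N(c)$, whenever the conditioning event has positive probability:*

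- *(D1) given $k\notin W(c)$, the roster has the law of $W(c^{-k})$;*
- *(D2) given $k\in W(c)$, the set $W(c)\setminus\{k\}$ can be coupled to contain a set with the law of $W(c^{-k})$.*

We condition on whether $k$ was retained because that event determines how he comes to leave. The table lists the optimal (infimum) costs that we compare.

| Cost | Class of mechanisms |
|---|---|
| $C^*$ | Bayesian, with no forgetting requirement |
| $C^D$ | Bayesian, forgetting in distribution |
| $C^E$ | Dominant-strategy, forgetting exactly |
| $C^P$ | Posted-price |

Each class contains the next, so $0\le C^*\le C^D\le C^E\le C^P\le1$.

## 4 Optimal Incentive Mechanism under Forgetting

We first recall how retention probabilities determine rewards. We then treat substitutable data in Section 4.2 and complementary data in Section 4.3.

### 4.1 Optimal Rewards

Fix a user $i$ with possible costs $c^1<\dots<c^m$ and distribution function $F_i$. For a nonincreasing $a:\mathcal C_i\to[0,1]$, set $a(c^{m+1})=0$ and
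$$\Pi_i(a)=\sum_{l=1}^m\big(a(c^l)-a(c^{l+1})\big)\,c^lF_i(c^l).\tag{3}$$
Consider the lower convex envelope of $(0,0)$ and the points $(F_i(c^l),c^lF_i(c^l))$. The *virtual cost* $\varphi_i(c^l)$ is its slope on $[F_i(c^{l-1}),F_i(c^l)]$, where $F_i(c^0)=0$. It is nondecreasing in $l$. The next lemma is the discrete form of Myerson's characterization [15].

**Lemma 1.**

*(a) In a Bayesian mechanism, $a_i(c_i)=\Pr(i\in W\mid c_i)$ is nonincreasing and $\mathbb E\,r_i\ge\Pi_i(a_i)$.*

*(b) Offering price $c^l$ with probability $a(c^l)-a(c^{l+1})$, and otherwise making no offer, gives retention probabilities $a$ and expected reward $\Pi_i(a)$.*

*(c) $\Pi_i(a)\ge\mathbb E[\varphi_i(c_i)a(c_i);\,c_i<\infty]$, with equality if $a$ depends on the cost only through $\varphi_i$.*

The proof of Lemma 1 is given in Appendix B.

### 4.2 Substitutable Data

For submodular $v$, let
$$\kappa_{kj}=\max_{S\subseteq\mathcal I\setminus\{j,k\}}\big(\Delta_k(S)-\Delta_k(S\cup\{j\})\big).$$
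This number is symmetric in $k$ and $j$ and measures how far the two users substitute for each other.

**Theorem 1.** *Let $v$ be submodular. Consider a dominant-strategy mechanism, and let $\delta_{kj}$ be the probability that $k$ leaves a trace on $j$. Draw an independent profile $c'$ from the type distribution, post the prices $p_i(c'_{-i})$, and let $Y$ be the resulting roster. Every type of every user has the same retention probability and expected reward as before, and*
$$\mathbb E\,v(W)-\mathbb E\,v(Y)\le4\sum_{k\ne j}\kappa_{kj}\,\delta_{kj}.\tag{4}$$
*In particular, $C^E=C^P$.*

The proof of Theorem 1 is given in Appendix C. A server that must forget exactly does at least as well by pricing against a simulated population as against the real one. Since users' payoffs are unchanged, the replacement also weakly raises social welfare. Inequality (4) shows that any benefit from adapting offers to the real users requires traces between substitutable users.

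**Theorem 2.** *Let $v$ be submodular, and let $\sigma=\sum_{j:|\mathcal C_j|\ge2}q_j^2$. Then*
$$C^D\le C^P\le C^D+\sigma\sum_kq_k\,v(\{k\}).\tag{5}$$

The proof of Theorem 2 is given in Appendix D. Suppose that $v\le1$, the expected population is $n$, and each potential user joins with probability at most $q$. The error is then at most $n^2q$. It is zero if only participation is uncertain.

The error cannot be dropped in general. Let $v(S)=\mathbf 1[S\ne\emptyset]$, and let two users always join, each with cost $1/16$ with probability $1/4$ and cost $0$ otherwise. Then $C^P=1/16$. Now retain every zero-cost user, and retain both users if both report $1/16$. This rule satisfies Definition 2 and costs $1/32$ with the rewards (3). Thus, forgetting the roster alone does not imply the conclusion of Theorem 1.

### 4.3 Complementary Data

**Theorem 3.** *Fix a nondecreasing $v\le1$ with $v(\emptyset)=0$.*

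*(a) $C^E=C^*$ for all independent type distributions if and only if $v$ is supermodular. In that case, an optimal mechanism that forgets exactly retains the largest maximizer of*
$$\Phi(S)=v(S)-\sum_{i\in S}\varphi_i(c_i),\qquad S\subseteq N(c),\tag{6}$$
*and pays each retained user the highest cost in $\mathcal C_i$ at which he would be retained.*

*(b) $C^E=C^P$ for all independent type distributions if and only if $v$ is submodular.*

The proof of Theorem 3 is given in Appendix E. A forgetful server may keep one user because another stays, but it may not release one user because another stays. Complementary data call only for the first kind of adaptation, and substitutable data only for the second.

## 5 Comparison with the Unconstrained Optimum

### 5.1 The Price of Forgetting

**Theorem 4.** *If $v$ is submodular, then*
$$C^D\le C^E=C^P\le\sqrt{2C^*-(C^*)^2}.\tag{7}$$
*There is a sequence of submodular instances with $C^*\to0$ and $C^D/\sqrt{2C^*}\to1$.*

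The proof of Theorem 4 is given in Appendix F. The upper bound is achieved as follows. Take the retention probabilities of an unconstrained optimal mechanism, multiply them by a common factor $s$, cap them at one, and implement them with independent random prices. The extra rewards grow like $sC^*$ and the lost value falls like $1/(2s)$. The lower bound shows that, in the worst case, no Bayesian mechanism that forgets in distribution does asymptotically better.

**Theorem 5.** *If $v$ is a coverage function, then $C^E\le2\sqrt{C^*/e}$. For every $C\in(0,1/e]$, there is a sequence of coverage instances with $C^*\to C$ and $C^D\to2\sqrt{C/e}$.*

The proof of Theorem 5 is given in Appendix G. For example, suppose that unconstrained incentives reduce the server's cost to 1% of the cost of retaining nobody. With forgetting, the worst case is about 12.1% for coverage value, and it is below 14.2% for every submodular value.

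### 5.2 Relaxing the Requirements

We first relax exactness and drop the conditioning in Definition 2. A mechanism *forgets $(\epsilon,\delta)$-approximately* if, for all $c$ and $k$, the server can produce a random roster $W'\subseteq W(c)\setminus\{k\}$ such that
$$\Pr(W(c^{-k})\in\mathcal E)\le e^\epsilon\Pr(W'\in\mathcal E)+\delta$$
for every family $\mathcal E$ of rosters.

**Proposition 2.** *Fix $\epsilon\ge0$ and $0\le\delta<1$. There are two-user coverage instances with $C^*\to0$ on which every Bayesian mechanism that forgets $(\epsilon,\delta)$-approximately costs at least $(1-\delta-o(1))\,e^{-\epsilon/2}\sqrt{C^*}$.*

Next, suppose that former users and their reports could be recalled. The server could then repair (T2) by rerunning the mechanism, so only (T1) would matter.

**Proposition 3.** *For every $v$ and every independent type distribution, some deterministic Bayesian mechanism has cost $C^*$ and no trace of kind (T1).*

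Both proofs are given in Appendix H. For Bayesian mechanisms, the entire price of forgetting therefore comes from the finality of departures. Tolerating approximate forgetting changes only the constant in the worst case.

## 6 Conclusion

We studied retention mechanisms that must forget leaving users when costs are independent and departures are final. Supermodular data value makes forgetting free. Submodular value makes posted prices optimal among forgetful dominant-strategy mechanisms, and the worst-case cost follows a square-root law with a sharp leading constant.

We have not determined the exact submodular worst case at a fixed $C^*$. Our model also omits variable data sizes and costs that depend on who else leaves, both of which appear in [1]. Extending the characterization to these features remains open.

## Appendix A: Proof of Proposition 1

Let $V=\mathbb E\,v(W)$, and define
$$A=\{i:s\,a_i(c_i)\ge1\},\qquad Z=W\setminus A,\qquad z_i=\Pr(i\in Z).$$
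Memberships in $Y_s$ are independent, and $\Pr(i\in Y_s)=\Pr(i\in A)+sz_i$.

Following the clock argument of [11], give each user an exponential clock of rate $z_i$, independent of everything else. Let $X_\tau$ be the set of users whose clocks have rung by time $\tau$, and put
$$f(\tau)=\mathbb E\,v(A\cup X_\tau),\qquad g(\tau)=\mathbb E\,v(X_\tau).$$
Memberships in $A\cup X_s$ are independent, with probabilities at most those of $Y_s$. Hence $\mathbb E\,v(Y_s)\ge f(s)$. It suffices to show that $D:=V-f(s)\le\rho(s)V$.

**Submodular value.** We have $g\le f$ and
$$f'(\tau)=\sum_iz_i\,\mathbb E\,\Delta_i(A\cup X_\tau),\qquad g'(\tau)=\sum_iz_i\,\mathbb E\,\Delta_i(X_\tau).$$
In particular, $f$ is concave. Since $W\subseteq A\cup Z$ and $Z$ is independent of $X_\tau$,
$$V\le f(\tau)+\mathbb E\sum_{i\in Z}\Delta_i(X_\tau)=f(\tau)+g'(\tau).\tag{8}$$

Assume $D>0$ and let $\beta=f'(s)$. If $\beta=0$, then (8) gives $g'\ge D$ everywhere, which is impossible because $g$ is bounded. So let $T=s+D/\beta$. Concavity gives $V-f(\tau)\ge\beta(T-\tau)$. Integrating (8), we obtain for all $\tau\ge0$
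$$\beta\big(T\tau-\tau^2/2\big)\le g(\tau)\le f(\tau)\le V-\beta(T-\tau).\tag{9}$$

Write $\rho=\sqrt{s^2+1}-s$, so that $\rho+2s=1/\rho$. If $T<1$, taking $\tau=0$ in (9) gives $\beta T\le V$. Hence $D=\beta T(1-s/T)\le(1-s)V\le\rho V$.

If $T\ge1$, taking $\tau=T-1$ gives $\beta(T^2+1)\le2V$. Hence
$$D=\beta(T-s)\le\frac{2(T-s)}{T^2+1}\,V\le\rho V,$$
because $\rho(T^2+1)-2(T-s)=(\rho T-1)^2/\rho\ge0$.

**Coverage value.** By linearity, we may take $v(S)=\mathbf 1[S\cap G\ne\emptyset]$. Let $\mu=\Pr(A\cap G=\emptyset)$, $z=\sum_{i\in G}z_i$, and $y=V-(1-\mu)$. Then $f(s)=1-\mu e^{-sz}$ and $y\le\min\{z,V\}$.

If $y\le0$, then $D\le0$. Otherwise let $w=y/V\in(0,1]$. We have $\mu=1-V+wV\ge w$. Concavity gives $1-e^{-swV}\ge V(1-e^{-sw})$. Therefore
$$D\le y-\mu(1-e^{-sy})\le Vwe^{-sw}\le\frac{V}{es}.\qquad\blacksquare$$

## Appendix B: Proof of Lemma 1

Adding the incentive constraints between two costs shows that $a=a_i$ is nonincreasing. Let $U(c)$ be the expected payoff at cost $c$. The incentive and participation constraints give
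$$U(c^l)\ge U(c^{l+1})+(c^{l+1}-c^l)\,a(c^{l+1}),\qquad U(c^m)\ge0.$$
Thus the expected reward at cost $c^l$ is at least $\sum_{n\ge l}(a(c^n)-a(c^{n+1}))c^n$. Averaging over $l$ proves (a). The random price in (b) pays exactly this amount and is at least $c^l$ with probability $a(c^l)$.

For (c), summation by parts expresses $\mathbb E[\varphi_i(c_i)a(c_i);\,c_i<\infty]$ as (3) with $c^lF_i(c^l)$ replaced by the value of the envelope. The envelope is no larger, and it agrees with $c^lF_i(c^l)$ at $l=m$ and wherever its slope changes. $\blacksquare$

## Appendix C: Proof of Theorem 1

Each user's price has the same law in both mechanisms and is independent of his type. This proves the claim about retention probabilities and rewards.

**Step 1: Two users.** Fix all types except those of $j$ and $k$, and write profiles as (type of $j$, type of $k$). Suppose that

- $k$ is retained at $(h,t)$ but not at $(h,s)$, and
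- $j$ is retained at $(u,s)$ but not at $(u,t)$.

We claim that $k$ leaves a trace on $j$ at $(u,t)$ or $(u,s)$, or $j$ leaves a trace on $k$ at $(h,s)$ or $(u,t)$. Assume that none of these four traces occurs.

1. User $j$ is not retained at $(u,t)$. Without (T2), he is not retained at $(u,\infty)$.
2. User $j$ is retained at $(u,s)$. Without (T1), item 1 forces $k$ to be retained there, so $s\le p_k(u)$.
3. User $k$ is not retained at $(h,s)$. Without (T2), he is not retained at $(\infty,s)$, so $p_k(\infty)<s$.
4. We have $t\le p_k(h)<s\le p_k(u)$. Hence at $(u,t)$ user $k$ is retained and paid $p_k(u)$, while $j$ is not retained. Without (T1), $p_k(u)=p_k(\infty)$.

Item 4 contradicts items 2 and 3, which proves the claim.

**Step 2: Replacing one type at a time.** For $0\le k\le I$, let
$$h^k=(c'_1,\dots,c'_k,c_{k+1},\dots,c_I),\qquad H^k=\{i:c_i\le p_i(h^k_{-i})\}.$$
Then $H^0=W$ and $H^I=Y$.

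Fix $k\ge1$ and condition on all variables except $t=c_k$ and $s=c'_k$. Let $h$ denote the common part of $h^{k-1}$ and $h^k$. Define
$$x(t)=\mathbf 1[t\le p_k(h)],\qquad S(t)=\{j\ne k:c_j\le p_j(t,h_{-j})\}.$$
Then
$$v(H^{k-1})=v(S(t))+x(t)\Delta_k(S(t)),\qquad v(H^k)=v(S(s))+x(t)\Delta_k(S(s)).$$
Since $t$ and $s$ are exchangeable, the terms $v(S(\cdot))$ cancel in expectation, and so does the contribution of the event $x(t)=x(s)=1$. Hence
$$\mathbb E\big[v(H^{k-1})-v(H^k)\big]=\mathbb E\Big[x(t)(1-x(s))\big(\Delta_k(S(t))-\Delta_k(S(s))\big)\Big].\tag{10}$$
By submodularity,
$$\Delta_k(S(t))-\Delta_k(S(s))\le\Delta_k(S(t))-\Delta_k(S(t)\cup S(s))\le\sum_{j\in S(s)\setminus S(t)}\kappa_{kj}.$$

The event that $x(t)=1$, $x(s)=0$, and $j\in S(s)\setminus S(t)$ is the situation of Step 1, with $j$'s two types equal to $h_j$ and $u=c_j$. Unconditionally, each profile named in Step 1 has the original type distribution. The event therefore has probability at most $2\delta_{kj}+2\delta_{jk}$. Summing (10) over $k$ proves (4).

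If the mechanism forgets exactly, the random posted prices cost no more than it does, and the same is true of some fixed price vector. Hence $C^P\le C^E$. $\blacksquare$

## Appendix D: Proof of Theorem 2

**Step 1: A covariance bound.** Call a function $f$ of the types *join-monotone* if $f(c)\ge f(c^{-j})$ for all $c$ and $j$. Let $f$ and $g$ be join-monotone, with ranges in intervals of lengths $\alpha$ and $\beta$. We claim that
$$\operatorname{Cov}(f,g)\ge-\sigma\alpha\beta.\tag{11}$$

Let $f_j$ and $g_j$ be the averages of $f$ and $g$ over the types after $j$. By orthogonality of martingale differences, $\operatorname{Cov}(f,g)$ is the sum over $j$ of the expected covariance of $f_j$ and $g_j$ given the types before $j$.

Subtract from $f_j$ and $g_j$ their values at $c_j=\infty$. The resulting functions of $c_j$ lie in $[0,\alpha]$ and $[0,\beta]$ and vanish at $\infty$. Their covariance is thus at least $-q_j^2\alpha\beta$. If $|\mathcal C_j|\le1$, both are nonnegative multiples of the same indicator, so their covariance is nonnegative. This proves (11).

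**Step 2: Dependence within the roster.** Consider a Bayesian mechanism that forgets in distribution. By (D1) and (D2), the map $c\mapsto\mathbb E\,\psi(W(c))$ is join-monotone for every nondecreasing set function $\psi$.

Fix $k$, and let $\psi$ be nondecreasing, independent of $k$'s membership, and with range of length at most $v(\{k\})$. Put
$$x(c_{-k})=\Pr(k\in W\mid c_{-k})\in[0,q_k],\qquad G(c_{-k})=\mathbb E\,\psi(W(c^{-k})),\qquad\pi=\mathbb E\,x.$$
Both $x$ and $G$ are join-monotone. Conditions (D2) and (D1) give, respectively,
$$\mathbb E[\psi(W);k\in W]\ge\mathbb E[xG],\qquad\mathbb E[\psi(W);k\notin W]=\mathbb E[(1-x)G].$$
Multiply the first relation by $1-\pi$ and subtract $\pi$ times the second. With (11), this gives
$$\operatorname{Cov}\big(\mathbf 1[k\in W],\psi(W)\big)\ge\operatorname{Cov}(x,G)\ge-\sigma q_kv(\{k\}).\tag{12}$$

**Step 3: Comparison with posted prices.** Let $Y$ be independent of $W$, with independent memberships and the same marginals as $W$. Let $H^k=Y_{\le k}\cup W_{>k}$, where subscripts restrict the user indices. Then
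$$\mathbb E\big[v(H^{k-1})-v(H^k)\big]=-\operatorname{Cov}\big(\mathbf 1[k\in W],\psi(W)\big),\qquad\psi(S)=-\mathbb E\,\Delta_k(Y_{<k}\cup S_{>k}).$$
By submodularity, $\psi$ satisfies the conditions of Step 2. Summing (12) gives
$$\mathbb E\,v(W)-\mathbb E\,v(Y)\le\sigma\sum_kq_kv(\{k\}).$$
By Lemma 1(a) and (b), independent random prices produce a roster with the law of $Y$ at no greater expected reward. $\blacksquare$

## Appendix E: Proof of Theorem 3

**Supermodular value.** Lemma 1 gives, for every $v$,
$$C^*\ge1-\mathbb E\max_{S\subseteq N(c)}\Phi(S).\tag{13}$$
If $v$ is supermodular, the maximizers of $\Phi$ are closed under union, so a largest maximizer $W(c)$ exists.

Changing $j$'s finite report shifts $\Phi$ equally on all sets containing $j$. Hence lowering a retained user's report keeps him retained, and the roster is the same at all reports that retain him. The stated rewards thus define a dominant-strategy mechanism. Each user's price has the law in Lemma 1(b), so by Lemma 1(c) the mechanism attains (13).

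Let $W=W(c)$ and $W'=W(c^{-k})$. Since $W\cap W'$ is feasible without $k$,
$$\Phi(W\cup W')\ge\Phi(W)+\Phi(W')-\Phi(W\cap W')\ge\Phi(W).$$
Therefore $W'\subseteq W$, which excludes (T2).

If $k\notin W$, then $W'=W$. It remains to check the reward of each $j\in W$. A report that retains $j$ in the presence of $k$ produces the roster $W$, which omits $k$, so it also retains $j$ without $k$. The converse holds because there is no (T2). Hence $j$'s reward is unchanged, which excludes (T1).

**Converses.** Theorem 1 gives the "if" part of (b). For both converses, take distinct $i,j\notin S$ with $\alpha=\Delta_j(S)$ different from $\beta=\Delta_j(S\cup\{i\})$. Let the users in $S$ always join at cost $0$. Let $i$ join with probability $1/2$ at cost $0$, and let $j$ always join at cost $(\alpha+\beta)/2$. Nobody else joins.

Let $x_0$ and $x_1$ be the probabilities of retaining $j$ when $i$ is absent and present, respectively. Expected rewards must cover expected costs, so the server's cost is at least
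$$1-\tfrac12\big(v(S)+v(S\cup\{i\})\big)-\tfrac14(\alpha-\beta)(x_0-x_1).$$
Equality holds if the server retains all zero-cost joiners and pays each retained user his cost.

If $v$ is not supermodular, we can choose $\alpha>\beta$. The optimum has $x_0-x_1=1$, whereas forgetting forces $x_0\le x_1$. Thus $C^E>C^*$.

If $v$ is not submodular, we can choose $\alpha<\beta$. Posted prices force $x_0=x_1$. Retaining all zero-cost joiners, and retaining $j$ exactly when $i$ is present, leaves no traces and has $x_0-x_1=-1$. Thus $C^E<C^P$. $\blacksquare$

## Appendix F: Proof of Theorem 4

### F.1 Upper Bound

Take a Bayesian mechanism with expected value $V\le1$, expected total reward $P$, and cost $C=1-V+P\le1$. The map $a\mapsto\min\{1,sa\}$ is nondecreasing and $s$-Lipschitz. By (3) and Lemma 1, independent random prices therefore implement $Y_s$ with expected total reward at most $sP$. Proposition 1 gives
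$$C^P\le1-(1-\rho(s))V+sP=\rho(s)+sC-(1-V)(\rho(s)+s-1)\le\rho(s)+sC.\tag{14}$$
The last step uses $\rho(s)+s\ge1$, which holds for both choices of $\rho$. Finally,
$$\inf_{s>0}\Big(\sqrt{s^2+1}-s(1-C)\Big)=\sqrt{1-(1-C)^2}.$$
Together with Theorem 1, this proves (7).

### F.2 Construction for the Lower Bound

In the following instance, one specialist who matches the realized population is worth about $T$ specialists chosen in advance.

Fix an integer $m\ge2$ and set
$$\gamma=m^{-2},\qquad b=1+\gamma,\qquad T=m^3.$$
Let $K$ be a large multiple of $m^4$. There are $K^2$ *regular users*, each of whom joins with probability $1/K$ at cost $0$. For every set $S_z$ of exactly $(1-\gamma^2)K$ regular users, there is a *specialist* $z$ who always joins.

For a set $A$ of regular users and a set $H$ of specialists, let
$$x=\frac{|A|}K,\qquad o_z=\frac{|A\cap S_z|}K,\qquad t=(T-|H|)_+.$$
Note that $0\le o_z\le\min\{x,1-\gamma^2\}$. The function
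$$\lambda(o)=\frac{b^2}{b-o}-1$$
increases from $\lambda(0)=\gamma$ to $\lambda(1-\gamma^2)=1/\gamma$. Define
$$B=(b-x)_+\Big(\frac1\gamma-\sum_{z\in H}\lambda(o_z)\Big)_+,\qquad R(A,H)=(1-x)_+\frac{t(t-1)}2+tB.\tag{15}$$
Let $R_0=R(\emptyset,\emptyset)=T(T-1)/2+T(m^2+1)$. The value function is $v=1-R/R_0$, and every specialist has cost $1/R_0$.

### F.3 Submodularity

Every factor in (15) is nonnegative and nonincreasing in $A$ and $H$. Hence $v$ is nondecreasing with values in $[0,1]$. We must show that the decrease in $R$ from adding one user cannot grow when another user is added first. This condition is symmetric in the two users.

**Pairs containing a specialist $z$.** Let $\omega=(b-x)_+\lambda(o_z)$. Adding $z$ replaces $B$ by $(B-\omega)_+$. It leaves $R$ unchanged if $t=0$, and otherwise it decreases $R$ by
$$B+(t-1)\min\big\{(1-x)_++\omega,\ (1-x)_++B\big\}.$$
This is nonnegative and nonincreasing in $H$. To see that it is nonincreasing in $A$, it suffices to check $(1-x)_++\omega$.

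Adding a regular user outside $S_z$ raises only $x$, which cannot increase this quantity. Adding a user in $S_z$ raises $x$ and $o=o_z$ equally. The quantity is zero for $x\ge b$. For $x<b$, its derivative in this direction is
$$-\mathbf 1[x<1]+1-\frac{b^2(x-o)}{(b-o)^2}.$$
For $x<1$, this is nonpositive because $o\le x$. For $x\ge1$, it is nonpositive because
$$b^2(x-o)-(b-o)^2\ge b^2(1-o)-(b-o)^2=o\,(1-\gamma^2-o)\ge0.$$

**Pairs of regular users $i,j\notin A$.** The term $(1-x)_+$ is convex in $|A|$, so only $B$ needs checking. Add amounts $\alpha,\beta\in[0,1/K]$ of the two users. That is, raise $x$ by $\alpha+\beta$ and raise each $o_z$ by $\alpha\mathbf 1[i\in S_z]+\beta\mathbf 1[j\in S_z]$. The bounds on $o_z$ continue to hold.

The function $B$ is Lipschitz and nonincreasing in $(\alpha,\beta)$. Where $B>0$, it is smooth, and
$$\partial_\alpha\partial_\beta B=\sum_{z\in H:\,i\in S_z}\lambda'(o_z)+\sum_{z\in H:\,j\in S_z}\lambda'(o_z)-(b-x)\sum_{z\in H:\,i,j\in S_z}\lambda''(o_z)\ge0,$$
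because $(b-x)\lambda''(o)=2\lambda'(o)\frac{b-x}{b-o}\le2\lambda'(o)$. Where $B=0$, its right derivative in $\alpha$ is zero.

For fixed $\alpha$, the values of $\beta$ with $B>0$ form an initial interval. Hence the nonnegative quantity $-\partial_\alpha B$ is nonincreasing in $\beta$ throughout. Integrating over $\alpha$ gives the required inequality, so $v$ is submodular.

### F.4 Costs

Fix $m$ and let $K\to\infty$. Let $A$ be the set of regular users who join. Then $x\to1$ in probability.

An unconstrained server retains $A$ and, if one exists, a single specialist with $S_z\subseteq A$, paying him his cost. Such a specialist exists with probability tending to one, and he makes $B=0$. Since $R\le R_0$ and $(1-x)_+\to0$ in probability,
$$R_0\,C^*\le1+o(1).$$

Posted prices retain a fixed set $H$ of specialists and a subset of $A$. With $\tau=|H|$, their cost multiplied by $R_0$ is at least $\tau+\mathbb E\,R(A,H)$. This is at least $T$ if $\tau\ge T$.

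If $\tau<T$, then $\mathbb E\sum_{z\in H}o_z\le T/K$. For each $\tau$, (15) is a bounded continuous function of $x$ and the $o_z$ that does not depend on $K$. Hence, uniformly over $H$,
$$\tau+\mathbb E\,R(A,H)=\tau+(T-\tau)(1-\tau\gamma^2)+o(1)\ge T(1-1/m)-o(1).$$

Every user has one possible finite cost, so Theorem 2 gives $C^D=C^P$. Choose $K$ sufficiently large for each $m$ and let $m\to\infty$. Since $R_0\sim T^2/2$, we obtain $C^*\to0$ and
$$\frac{C^D}{\sqrt{2C^*}}\ge(1-o(1))\frac{T}{\sqrt{2R_0}}\to1.$$
The upper bound (7) shows that the ratio tends to exactly one. $\blacksquare$

## Appendix G: Proof of Theorem 5

Taking the infimum of (14) over $s$ with $\rho(s)=1/(es)$ gives $C^P\le2\sqrt{C^*/e}$.

For the lower bound, let $v(S)=\mathbf 1[S\ne\emptyset]$, $\eta=\sqrt{eC}\le1$, and $\phi=\sqrt{C/e}$. One user joins with probability $1-\eta$ at cost $0$. Each of $n$ backup users joins with probability $q=n^{-1/2}$ at cost $\phi$.

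When the first user is absent, the server must either lose value $1$ or cover a cost of at least $\phi$. It can retain a single backup in that event whenever one has joined. Hence $C^*\to\eta\phi=C$ as $n\to\infty$.

Posted prices that $l$ backups would accept cost at least $\eta(1-q)^l+\phi lq$. Put $y=-l\ln(1-q)$, so that $lq\ge(1-q)y$. Then
$$C^P\ge(1-q)\min_{y\ge0}\big(\eta e^{-y}+\phi y\big)=2(1-q)\phi.$$
Theorem 2 gives $C^D=C^P$. With the upper bound, $C^D\to2\sqrt{C/e}$. $\blacksquare$

## Appendix H: Proofs of Propositions 2 and 3

**Proposition 2.** Let $v(S)=\mathbf 1[S\ne\emptyset]$. User 1 joins with probability $1-\eta$ at cost $0$. User 2 always joins at cost $\phi=e^\epsilon\eta/(1-\eta)$. For small $\eta$ we have $\phi\le1$ and $C^*=\eta\phi$.

Let $x_0$ and $x_1$ be the probabilities of retaining user 2 when user 1 is absent and present, respectively. Approximate forgetting gives $x_0\le e^\epsilon x_1+\delta$. The server's cost is therefore at least
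$$\eta(1-x_0)+(1-\eta)\phi x_1\ge\eta(1-\delta)=(1-\delta)\sqrt{(1-\eta)e^{-\epsilon}C^*}.$$
Letting $\eta\to0$ proves the claim. $\blacksquare$

**Proposition 3.** Retain the first maximizer of (6) in a fixed ordering of all subsets of $\mathcal I$. Removing a user outside that set does not change it. As in Appendix E, the retention probabilities $a_i$ are nonincreasing and depend only on virtual costs.

Pay nothing to users who are turned down. Pay a retained user with report $c_i$ his expected reward at that cost under the random price of Lemma 1(b), divided by $a_i(c_i)$. Each report then gives the same expected payoff as under that random price, so the mechanism is Bayesian and attains (13). A retained user's reward depends only on his own report, so (T1) never occurs. $\blacksquare$
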